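# The Trade-off Between Weight Norms and Gradients in the Generalization of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU recurrent networks whose weight matrices have rows of bounded $\ell_1$ norm. Tu, He and Tao bounded the Rademacher complexity of these networks using the row norms and a Fisher-Rao norm. Their bound does not vanish as the sample size $n$ grows. It is also exponential in the sequence length $L$ once the recurrent row norm $\beta_W$ exceeds one, and they asked whether this can be avoided.

We answer this question by replacing the Fisher-Rao norm with the size of the backpropagated gradient at each time lag. Suppose that this gradient decays at a rate $\gamma<1<\beta_W$ and that the hidden state has bounded gain. For networks of width $m$, we prove that the Rademacher complexity is, up to logarithmic factors, at most of order

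$$\frac{N^{b/2}}{\sqrt n},\qquad N=\min\{m,\;n,\;(\beta_W/\gamma)^{2L}\},\qquad b=\frac{\log\beta_W}{\log(\beta_W/\gamma)}<1 .$$

A lower bound matches this rate up to a factor $N^{o(1)}$. We also derive a margin bound with a fast rate, and show that neither the Fisher-Rao norm nor boundedness of the gradients removes the exponential for wide networks.

## 1 Introduction

A recurrent neural network (RNN) applies the same weight matrix at every time step. Powers of the norm of this matrix therefore appear in most analyses of RNNs, both of training (Pascanu et al., 2013) and of generalization. These powers can be very pessimistic. Because of cancellation and inactive units, a network may forget its past quickly even though its recurrent matrix has norm well above one.

Existing generalization bounds are mainly of two kinds. The first kind counts or covers parameters and pays for the width (Koiran & Sontag, 1998; Zhang et al., 2018; Chen et al., 2019; Cheng et al., 2024). The second kind avoids the width and pays for a product of weight norms (Golowich et al., 2018; Barron & Klusowski, 2019). Tu et al. (2020) proposed combining the matrix 1-norm with a measure of the gradient, in order to connect generalization with trainability. Their bound retains the product of norms, and they left its removal as an open problem.

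We determine how these two ingredients trade off against each other. Our contributions are the following.

- We bound the Rademacher complexity of RNNs in terms of the matrix 1-norms, a gradient profile and the gain of the hidden state. For geometrically decaying gradients, the width enters only through a fractional power $m^{b/2}$ with $b<1$, and the length enters only logarithmically.
- We prove a multiclass margin bound with a fast rate. For $k\le m$ classes and margin $\alpha$, its complexity term is $k^{1-b}m^b/\alpha^2$, up to logarithms.
- We show that the exponent $b$ is optimal for every $\beta_W>1$ and $\gamma\le1$. The proof builds an RNN that retrieves stored bits through a tree of gates whose Lipschitz constants do not grow with their fan-in.

Section 2 fixes notation. Section 3.1 introduces the gradient profile, Section 3.2 gives the upper bounds, Section 3.3 gives the lower bound, and Section 3.4 discusses consequences. Proofs are in the appendices.

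## 2 Preliminaries

Let $\theta=(U,W,V)$ with $U\in\mathbb R^{m\times d}$, $W\in\mathbb R^{m\times m}$, $V\in\mathbb R^{k\times m}$ and $k\ge2$. On an input $x=(x_1,\dots,x_L)$, the network computes

$$h_0=0,\qquad h_t=\rho(Ux_t+Wh_{t-1}),\qquad y_L(x)=Vh_L, \tag{1}$$

where $\rho$ is the entrywise ReLU. Inputs lie in a set $\mathcal X\subseteq[-B,B]^{Ld}$. The examples $(x^i,y^i)$, $i\le n$, are i.i.d. from a distribution on $\mathcal X\times\{1,\dots,k\}$. The margin is $\mathcal M_\theta(x,y)=[y_L(x)]_y-\max_{y'\ne y}[y_L(x)]_{y'}$, and we put

$$\mathrm{err}(\theta)=\Pr[\mathcal M_\theta(x,y)\le0],\qquad \widehat{\mathrm{err}}_\alpha(\theta)=\frac1n\sum_i\mathbb 1[\mathcal M_\theta(x^i,y^i)\le\alpha].$$

For a matrix $A$, we write $\|A\|$ for $\|A^T\|_1$, the largest $\ell_1$ norm of a row. This is the operator norm for $\ell_\infty$, and all Lipschitz constants below refer to $\ell_\infty$. Let

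$$\Omega=\{\theta:\ \|U\|\le\beta_U,\ \|W\|\le\beta_W,\ \|V\|\le\beta_V\}.$$

For $\mathcal A\subseteq\mathbb R^n$, let $\hat{\mathfrak R}_n(\mathcal A)=\mathbb E\sup_{u\in\mathcal A}\frac1n\sum_i\sigma_iu_i$, where the $\sigma_i$ are independent uniform signs. For a set $\Theta$ of networks, $\hat{\mathfrak R}_n(\Theta)$ refers to the vectors $([y_L(x^i)]_y)_{i\le n}$ with $\theta\in\Theta$ and $y\le k$.

The Fisher-Rao norm used by Tu et al. (2020) is given by

$$\|\theta\|_{fs}^2=\mathbb E\Big\|\sum_t(L-t+2)VW^{L-t}Ux_t\Big\|_\infty^2 .$$

For $\overline\Omega=\{\theta\in\Omega:\|\theta\|_{fs}\le r\}$ and the data matrix $X\in\mathbb R^{Ld\times n}$, their Theorem 1 reads

$$\hat{\mathfrak R}_n(\overline\Omega)\le\frac{r\|X\|_F}{2n\sqrt{\lambda_{\min}(\mathbb E xx^T)}}+\beta_V\beta_U\frac{\|X^T\|_1}{n}\sum_{j<L}(j+1)\beta_W^j. \tag{2}$$

The complexity term in their margin bound is $4k/\alpha$ times this quantity. Since $\|X^T\|_1/n$ converges to the largest mean absolute value of an input coordinate, (2) does not tend to zero.

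## 3 Main Result

### 3.1 Gradient Profile for RNNs

For $x\in\mathcal X$ and $0\le j\le L$, define $F^x_j:\mathbb R_+^m\to\mathbb R^k$ as follows. Place a state $h$ at time $L-j$, run the remaining $j$ steps of (1), and return the output. Thus $F_0^x(h)=Vh$ and $F^x_L(0)=y_L(x)$.

**Definition 1.** The *gradient profile* of $\theta$ is

$$r_j(\theta)=\sup_{x\in\mathcal X}\mathrm{Lip}(F^x_j),\qquad 0\le j<L.$$

The *state gain* $G(\theta)$ is the supremum of $\|h_t\|_\infty$ over $t\le L$ and over all trajectories $h_0=0$, $h_t=\rho(Wh_{t-1}+w_t)$ with $\|w_t\|_\infty\le1$.

The map $F_j^x$ is piecewise affine. Hence $r_j(\theta)$ is the largest norm, over states and inputs, of the gradient $\partial y_L/\partial h_{L-j}$ computed by backpropagation through time. Both quantities can be bounded from the weights alone.

**Lemma 1.** *Let $\theta\in\Omega$, and let $D_1,D_2,\dots$ range over diagonal matrices with entries in $[0,1]$.*

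*(a) $r_j(\theta)\le\max\|VD_1W\cdots D_jW\|\le\beta_V\beta_W^j$.*

*(b) $G(\theta)\le\sum_{j<L}\|\rho(W)^j\|$. In particular, $G(\theta)\le1$ if $W$ has no positive entry.*

*(c) If $\gamma<1$ and $\|D_1W\cdots D_jW\|\le\Gamma\gamma^j$ for all $j\ge0$ and all $D_i$, then $r_j(\theta)\le\beta_V\Gamma\gamma^j$ and $G(\theta)\le\Gamma/(1-\gamma)$.*

The profile controls the effect of errors made early in the sequence.

**Lemma 2.** *Let $x\in\mathcal X$, $\tilde h_0=0$, and $\tilde h_t=\rho(Ux_t+W\tilde h_{t-1}+e_t)$ for $t\le L-J$. Then*

$$\|F_J^x(\tilde h_{L-J})-y_L(x)\|_\infty\le\sum_{t=1}^{L-J}r_{L-t}(\theta)\|e_t\|_\infty .$$

For $\mathbf r=(r_0,\dots,r_{L-1})$ and $G\ge1$, we study the class

$$\Omega(\mathbf r,G)=\{\theta\in\Omega:\ r_j(\theta)\le r_j\text{ for all }j,\ \ G(\theta)\le G\}.$$

**Remark 1.** By Lemma 1, the choice $r_j=\beta_V\beta_W^j$ and $G=\sum_{j<L}\beta_W^j$ gives $\Omega(\mathbf r,G)=\Omega\supseteq\overline\Omega$. Our upper bounds therefore cover every network considered by Tu et al.

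### 3.2 Generalization Bound for RNNs

We cut the computation $J$ steps before its end, where $1\le J\le L$, and treat the two parts differently. The recent steps are charged for their weight norms and the earlier steps for their gradients. Put

$$a=\beta_UB,\qquad \omega=1+2\beta_WG,\qquad S_J=\beta_V\sum_{j<J}\beta_W^j,\qquad T_J=\sum_{j=J}^{L-1}r_j .$$

For the recent steps we use the peeling argument of Golowich et al. (2018).

**Lemma 3.** *Fix $x^1,\dots,x^n\in\mathcal X$ and states $z=(z^1,\dots,z^n)$ in $[0,2aG]^m$. Let*

$$\mathcal G_z=\{([F_J^{x^i}(z^i)]_y)_{i\le n}:\ \theta\in\Omega,\ y\le k\}.$$

*The entries of these vectors are at most $a\omega S_J$ in absolute value, and*

$$\hat{\mathfrak R}_n(\mathcal G_z)\le2a\omega S_J\sqrt{\frac{J+\log_2(d+m)}{n}} .$$

*If $z=0$, both statements hold with $\omega$ replaced by $1$ and $d+m$ by $2d$.*

For the earlier steps, each hidden unit learns its own row of weights online while the network is being simulated. The record of its mistakes is a short description of the simulated states. Covers built from mistake bounds are due to Zhang (2002) for linear classes, and the learner is a variant of Winnow (Littlestone, 1988). Because the weights are shared, one mistake budget serves all time steps.

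**Lemma 4.** *Fix $x^1,\dots,x^n\in\mathcal X$ and $\varepsilon\in(0,1]$. There is a set $\mathcal C_\varepsilon\subseteq([0,2aG]^m)^n$ with*

$$\log|\mathcal C_\varepsilon|\le E/\varepsilon^2,\qquad E=2m\omega^2\log(2(d+m))\log(2nL+1),$$

*such that every $\theta\in\Omega(\mathbf r,G)$ has some $z\in\mathcal C_\varepsilon$ satisfying*

$$\max_i\|F_J^{x^i}(z^i)-y_L(x^i)\|_\infty\le\varepsilon aT_J .$$

*For $\varepsilon=1$ one may take $\mathcal C_1=\{0\}$.*

Chaining over $\varepsilon$ combines the two lemmas.

**Theorem 1 (Rademacher complexity of RNNs).** *For every sample from $\mathcal X$ and every $1\le J\le L$, the complexity $\hat{\mathfrak R}_n(\Omega(\mathbf r,G))$ is at most each of*

$$2aS_J\sqrt{\frac{J+\log_2(2d)}{n}}+aT_J, \tag{3}$$

$$\frac{a\omega\log_2(8n)}{\sqrt n}\Big(2S_J\sqrt{J+\log_2(d+m)}+5T_J\sqrt{m\log(2(d+m))\log(2nL+1)}\Big). \tag{4}$$

The factor $\sqrt m$ multiplies only the tail of the gradient profile. Optimizing the cut therefore gives a fractional power of the width. For $\beta_W>1$ and $0<\gamma\le1$, define

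$$b=\frac{\log\beta_W}{\log(\beta_W/\gamma)}\in(0,1].$$

**Corollary 1.** *Let $\beta_W>1>\gamma>0$, $r_j=r\gamma^j$ and $N=\min\{m,n,(\beta_W/\gamma)^{2L}\}$. Then*

$$\hat{\mathfrak R}_n(\Omega(\mathbf r,G))\le C\,\frac{N^{b/2}}{\sqrt n}\log^2(2dnL),$$

*where $C$ depends only on $\beta_U,\beta_V,\beta_W,B,r,\gamma,G$. For $\gamma=1$ the same holds with an additional factor $L$.*

To pass to classification we use a relative deviation bound, stated by Bartlett (1998) and proved by Cortes et al. (2021).

**Lemma 5 (Cortes et al., 2021).** *Fix $\alpha>0$, $\delta\in(0,1)$ and a set $\Theta$ of networks. Suppose that, on any $2n$ examples, the functions $\mathcal M_\theta$ with $\theta\in\Theta$ have an $\ell_\infty$ cover of radius $\alpha/8$ and size at most $\mathcal N$. Put $\Delta=(\log\mathcal N+\log(4/\delta))/n$. Then, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

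$$\mathrm{err}(\theta)\le\widehat{\mathrm{err}}_\alpha(\theta)+2\sqrt{\widehat{\mathrm{err}}_\alpha(\theta)\,\Delta}+4\Delta. \tag{5}$$

**Theorem 2.** *Fix $\alpha>0$, $\delta\in(0,1)$ and $1\le J\le L$. With probability at least $1-\delta$, inequality (5) holds for every $\theta\in\Omega(\mathbf r,G)$ with $\Delta=(C\,\Xi_J+\log(4/\delta))/n$. Here $C$ is a universal constant and*

$$\Xi_J=\frac{a^2\omega^2}{\alpha^2}\big(kJS_J^2+mT_J^2\big)\log^3(2dmnL).$$

*If $aT_J\le\alpha/32$, one may instead take $\Xi_J=kJ(aS_J/\alpha)^2\log^3(2dn)$.*

**Comparison with existing results.** Consider the setting of Corollary 1, with $d\le m$ and logarithms omitted.

| Method | Dependence on $m$, $L$, $n$ |
|---|---|
| Tu et al. (2020), inequality (2) | $L\beta_W^L$, with no decay in $n$ |
| Peeling the unrolled network (Golowich et al., 2018) | $\beta_W^L\sqrt{L/n}$ |
| Covering the parameters (as in Chen et al., 2019) | $m/\sqrt n$ |
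| Corollary 1 | $\min\{\beta_W^L,\ m^{b/2},\ n^{b/2}\}/\sqrt n$ |

Unlike (2), our bounds need no assumption on the input covariance, although we do assume bounded inputs. The case $J=L$ of (3) already restores the rate $n^{-1/2}$. That case is the argument of Golowich et al., and we claim no novelty for it. Path-norm and variation-norm bounds (Barron & Klusowski, 2019; Nakhleh & Nowak, 2026) also retain the factor $\beta_W^L$ under row constraints.

Chen et al. (2019) and Cheng et al. (2024) work with Euclidean norms, and their main bounds are at least linear in the width. Cheng et al. state a decay of order $\log n/n$. For inputs of fixed size, two hidden units already force $n^{-1/2}$ (Section 3.4.3), so we compare only the dependence on width.

Other bounds separate the Lipschitz scale of a network from a norm that sums over all rows (Bartlett et al., 2017; Wei & Ma, 2019; Shamir, 2026). Under row constraints, the $(2,1)$ and $(1,1)$ norms can be of order $m$ and the Frobenius norm of order $\sqrt m$. These results therefore do not give a power below $\sqrt m$ for our class.

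Inequality (3) combines peeling with the truncation of stable RNNs studied by Miller & Hardt (2019). Cutting a network at intermediate layers also appears in Golowich et al. (2018) and Sellke (2023). To our knowledge, inequality (4), the resulting exponent of the width, and the lower bound below are new.

### 3.3 Lower Bound for RNNs

To match Corollary 1, a network must store nearly $(\beta_W/\gamma)^{2J}$ bits and retrieve any one of them in $J$ steps, while keeping its gradients small. We begin with a code in which each bit is read off from an average.

**Lemma 6.** *Let $p\ge2$ be a power of two, and put $\nu=2\log(4p)$, $P=2p\lceil4\nu^2\rceil$ and $\eta=1/(8\sqrt{p\nu})$. There are masks $s^1,\dots,s^{p/2}\in\{0,1\}^P$ such that, for every $u\in\{\pm1\}^{p/2}$, some $z\in\{0,1\}^P$ satisfies*

$$u_g\Big(\frac{\langle s^g,z\rangle}{P}-\frac14\Big)\ge\eta\qquad\text{for all }g\le p/2 .$$

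Thresholding this average directly would create a gradient of order $1/\eta$, and these factors would multiply under composition. We instead average the threshold over common shifts of its inputs. This borrows the threshold decomposition of stack filters (Wendt et al., 1986). It also uses the observation of Crandall & Tartar (1980) that monotone maps commuting with shifts are nonexpansive.

Write $\mathrm{cl}(u)=\min\{1,\max\{0,u\}\}$.

**Lemma 7.** *Let $\lambda>1$, and let $A$ be the least integer power of $\lambda$ with $A\ge1/\eta$. Put $Q=\lceil(2P+3)\lambda A\rceil$ and $\tau_l=(1-1/\lambda)l/Q$. For $s\in\{0,1\}^P$ and $z\in\mathbb R^P$, define*

$$\Phi_s(z)=\frac1Q\sum_{l=1}^Q\mathrm{cl}\Big(\frac14+A\Big[\frac1P\sum_{j=1}^P\mathrm{cl}\big(\lambda(z_j+s_j-1-\tau_l)\big)-\frac14\Big]\Big).$$

*(a) For $z\in\{0,1\}^P$, we have $\Phi_s(z)=1$ if $\langle s,z\rangle/P\ge\frac14+\eta$, and $\Phi_s(z)=0$ if $\langle s,z\rangle/P\le\frac14-\eta$.*

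*(b) $\Phi_s$ is $\kappa$-Lipschitz on $\mathbb R^P$, where $\kappa=1+\lambda/(\lambda-1)$.*

The constant $\kappa$ depends on neither $P$ nor $\eta$. A tree of these gates gives the lower bound.

**Theorem 3.** *Fix $\beta_W>1$, $\gamma\in(0,1]$, $G\ge1$ and $\beta_U,\beta_V,B,r>0$, and let $r_j=r\gamma^j$. There are constants $C$ and $N_0$, depending only on these parameters, with the following property. Put*

$$\zeta=\exp\big(C\sqrt{\log N\log\log N}\big),\qquad\alpha_N=N^{-(1-b)/2}/\zeta .$$

*Suppose that $N_0\le N\le\min\{m,(\beta_W/\gamma)^{2L}\}$ and $d\ge\zeta$. Then there is a set $\mathcal X\subseteq\{0,B\}^{Ld}$ with $N/\zeta\le|\mathcal X|\le N$ such that:*

*(a) For every $f:\mathcal X\to\{\pm1\}$, some $\theta\in\Omega(\mathbf r,G)$ with $\|\theta\|_{fs}=0$ satisfies $y_L(x)=\alpha_Nf(x)\,(1,-1,0,\dots,0)^T$ on $\mathcal X$.*

*(b) For every $n\ge N$, some sample of size $n$ from $\mathcal X$ satisfies*

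$$\hat{\mathfrak R}_n(\Omega(\mathbf r,G))\ge\frac{N^{b/2}}{\zeta^2\sqrt n}.$$

**Remark 2.** We have $\zeta=N^{o(1)}$. Taking $N$ as in Corollary 1 shows that its exponents are optimal in all three regimes, whether the minimum is set by the width, the sample size or the length.

### 3.4 Analysis of Generalization Bound

In Sections 3.4.1 and 3.4.2 we take $r_j=r\gamma^j$ and $\beta_W>1$, and treat the norm parameters as constants.

#### 3.4.1 Generalization and Width

For $\gamma<1$, a network with $m^2$ recurrent weights behaves like a model with $m^b$ parameters. For example, $\beta_W=2$ and $\gamma=1/2$ give the rate $m^{1/4}/\sqrt n$, which saturates at $n^{-1/4}$ as the width grows.

For $k\le m$, apply Theorem 2 with the least $J\ge1$ such that $(\beta_W/\gamma)^{2J}\ge m/k$, or with $J=L$ if that is smaller. Both $kS_J^2$ and $mT_J^2$ are then $O(k^{1-b}m^b)$. A network with no margin errors on the sample thus has error

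$$\tilde O\Big(\frac{k^{1-b}m^b}{\alpha^2n}\Big).$$

#### 3.4.2 Generalization and Trainability

Let $\gamma<1$ and $\alpha\le1$, and take the least $J\ge1$ with $aT_J\le\alpha/32$. The last part of Theorem 2 gives $\Xi_J=\tilde O(k\alpha^{-2/(1-b)})$, with no dependence on $m$ or $L$.

No learning algorithm improves this exponent. Take the uniform distribution on the set $\mathcal X$ of Theorem 3, with a uniformly random labeling by two classes. Some network in the class has margin at least $\alpha_N$ everywhere. A learner with at most $|\mathcal X|/2$ examples has expected error at least $1/4$, because the unseen labels are independent fair bits. Finally, $|\mathcal X|=\alpha_N^{-2/(1-b)+o(1)}$.

For $\gamma=1$, apply the same argument with $N=\beta_W^{2L}$. Sufficiently wide networks then need $\beta_W^{(2-o(1))L}$ examples at margin $e^{-o(L)}$. Preventing gradients from exploding is therefore not enough to remove the exponential from a width-free bound, whereas any geometric decay is enough.

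#### 3.4.3 Generalization and Fisher-Rao Norm

The norm $\|\theta\|_{fs}$ sees only the products $VW^jU$, and all of these vanish for the networks in Theorem 3.

There is also a two-unit example. Let $U$ have rows $\pm\beta_U(1,0,\dots,0)$, let $W=\beta_WI$, and let each row of $V$ be $\pm\frac{\beta_V}{2}(1,1)$. Then $\|\theta\|_{fs}=0$. If every $x_t$ has first coordinate $B$, the outputs are $\pm aS_L/2$. On such a sample, Khintchine's inequality gives

$$\hat{\mathfrak R}_n(\overline\Omega)\ge\frac{aS_L}{2\sqrt{2n}}\qquad\text{for every }r\ge0 .$$

So the exponential in (2) cannot be removed for the class $\overline\Omega$ itself, and a different gradient measure is needed.

## 4 Conclusion

We have determined, up to subpolynomial factors, how the matrix 1-norm and the decay rate of the gradient together control the Rademacher complexity of ReLU RNNs. A recurrent norm above one costs a fractional power of the width or of the sample size, provided that the gradients decay.

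Some questions remain. Our gradient profile is a supremum over states, and a version evaluated only along the training trajectories would be easier to measure. The lower bound concerns geometric profiles and loses a factor $N^{o(1)}$. We also do not know whether the exponent $b$ is optimal under the stronger condition of Lemma 1(c).

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 1998.

P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

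M. Chen, X. Li and T. Zhao. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947, 2019.

X. Cheng, K. Huang and S. Ma. Generalization and risk bounds for recurrent neural networks. arXiv:2411.02784, 2024.

C. Cortes, M. Mohri and A. T. Suresh. Relative deviation margin bounds. *ICML*, 2021.

M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 1980.

N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

P. Koiran and E. Sontag. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 1998.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.

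J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

R. Pascanu, T. Mikolov and Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

Z. Tu, F. He and D. Tao. Understanding generalization in recurrent neural networks. *ICLR*, 2020.

C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. *NeurIPS*, 2019.

P. Wendt, E. Coyle and N. Gallagher. Stack filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1986.

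J. Zhang, Q. Lei and I. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. *ICML*, 2018.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 1

For any vectors $u,u'$, we have $\rho(u)-\rho(u')=D(u-u')$ for some diagonal $D$ with entries in $[0,1]$. Hence $F_j^x(h)-F_j^x(h')=VD_1W\cdots D_jW(h-h')$ for suitable $D_i$, which gives (a).

States are nonnegative, so $h_t\le\rho(W)h_{t-1}+|w_t|$ entrywise. Iterating gives (b).

The first claim of (c) follows from (a). For the second, write $h_t=D_t(Wh_{t-1}+w_t)$ and expand:

$$h_t=\sum_{j<t}(D_tW\cdots D_{t-j+1}W)\,D_{t-j}w_{t-j}.$$

The $j$-th term has norm at most $\Gamma\gamma^j$. ∎

### A.2 Proof of Lemma 2

By definition, $F^x_{L-t+1}(\tilde h_{t-1})=F^x_{L-t}(\rho(Ux_t+W\tilde h_{t-1}))$. The argument on the right is within $\|e_t\|_\infty$ of $\tilde h_t$. Therefore

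$$\|F^x_{L-t}(\tilde h_t)-F^x_{L-t+1}(\tilde h_{t-1})\|_\infty\le r_{L-t}(\theta)\|e_t\|_\infty .$$

Sum over $t\le L-J$ and use $F_L^x(0)=y_L(x)$. ∎

## B Proofs in Section 3.2

### B.1 Proof of Lemma 3

We use the contraction inequality (Ledoux & Talagrand, 1991, inequality (4.20)). For bounded $\mathcal A\subseteq\mathbb R^n$ and convex nondecreasing $\psi$, it states that

$$\mathbb E\,\psi\Big(\sup_{u\in\mathcal A}\sum_i\sigma_i\rho(u_i)\Big)\le\mathbb E\,\psi\Big(\sup_{u\in\mathcal A}\sum_i\sigma_iu_i\Big).$$

Let $h_t^i$, for $t\ge L-J$, be the states started from $h^i_{L-J}=z^i$. Define

$$Z_t=\sup_{\theta\in\Omega}\Big\|\sum_i\sigma_ih^i_t\Big\|_\infty,\qquad \xi_t=\Big\|\sum_i\sigma_ix_t^i\Big\|_\infty .$$

Take $q=J+\log_2(d+m)\ge2$ and $\psi(u)=\max\{u,0\}^q$. Split the absolute value in $Z_t$ into its two signs and apply contraction to each. This gives $\mathbb EZ_t^q\le2\,\mathbb E(\beta_U\xi_t+\beta_WZ_{t-1})^q$, and hence

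$$\|Z_t\|_{L^q}\le2^{1/q}\big(\beta_U\|\xi_t\|_{L^q}+\beta_W\|Z_{t-1}\|_{L^q}\big).$$

Khintchine's inequality states that $\|\sum_i\sigma_iu_i\|_{L^q}\le\sqrt q\,\|u\|_2$. Bounding a maximum of $q$-th powers by their sum, we get

$$\|\xi_t\|_{L^q}\le d^{1/q}B\sqrt{qn},\qquad\|Z_{L-J}\|_{L^q}\le m^{1/q}\,2aG\sqrt{qn}.$$

Since $(2^J\max\{d,m\})^{1/q}\le2$, iterating $J$ times yields

$$\hat{\mathfrak R}_n(\mathcal G_z)\le\frac{\beta_V}{n}\|Z_L\|_{L^q}\le2\sqrt{q/n}\,\big(aS_J+2aG\beta_V\beta_W^J\big).$$

The last bracket is at most $a\omega S_J$, because $\beta_V\beta_W^{J-1}\le S_J$. The same bracket bounds the outputs, since $\|h_t^i\|_\infty\le a+\beta_W\|h^i_{t-1}\|_\infty$.

If $z=0$, then $Z_{L-J}=0$ and the second term in the bracket disappears. In that case we may take $q=J+\log_2(2d)$. ∎

### B.2 Proof of Lemma 4

For $\varepsilon=1$, apply Lemma 2 with $e_t=-Ux_t$, which keeps $\tilde h_t=0$. Now let $\varepsilon<1$, put $\epsilon_0=\varepsilon/\omega$, and fix $\theta\in\Omega(\mathbf r,G)$.

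*Rows as probability vectors.* For $u\in[-B,B]^d$ and $h\in[0,2aG]^m$, let

$$\phi(u,h)=\Big(\frac uB,\ \frac h{2aG},\ -\frac uB,\ -\frac h{2aG}\Big)\in[-1,1]^{2(d+m)} .$$

We have $B\beta_U+2aG\beta_W=a\omega$. So each unit $j$ has a probability vector $\pi_j$ with $[Uu+Wh]_j=a\omega\langle\pi_j,\phi(u,h)\rangle$. Any unused mass is divided equally between a coordinate and its negative.

*The simulation.* Each unit keeps an estimate $\hat\pi_j$, which is initially uniform. Set $\tilde h_0^i=0$. Process $t=1,\dots,L-J$ in order, and within each $t$ process $i=1,\dots,n$. With $\phi=\phi(x_t^i,\tilde h_{t-1}^i)$, each unit $j$ does the following.

1. While $|\langle\pi_j-\hat\pi_j,\phi\rangle|>\epsilon_0$, let $\varsigma$ be the sign of this inner product. Multiply $\hat\pi_j$ entrywise by $\exp(\varsigma\epsilon_0\phi)$, renormalize, and record $(t,i,\varsigma)$.
2. Set $[\tilde h_t^i]_j=\rho(a\omega\langle\hat\pi_j,\phi\rangle)$.

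Then $\tilde h_t^i=\rho(Ux_t^i+W\tilde h^i_{t-1}+e_t^i)$ with $\|e_t^i\|_\infty\le\varepsilon a$. The total drive $Ux_t^i+e_t^i$ has norm at most $2a$. By Definition 1 and positive homogeneity, $\tilde h_t^i\in[0,2aG]^m$. By induction on $t$, every vector $\phi$ that is used has entries in $[-1,1]$. Lemma 2 gives the required accuracy for $z^i=\tilde h^i_{L-J}$.

*The number of updates.* By Hoeffding's lemma, the logarithm of the normalizing constant in an update is at most $\varsigma\epsilon_0\langle\hat\pi_j,\phi\rangle+\epsilon_0^2/2$. The update therefore lowers $\mathrm{KL}(\pi_j\|\hat\pi_j)$ by at least

$$\varsigma\epsilon_0\langle\pi_j-\hat\pi_j,\phi\rangle-\epsilon_0^2/2>\epsilon_0^2/2 .$$

This divergence is nonnegative and is initially at most $\log(2(d+m))$. So each unit makes at most $2\log(2(d+m))/\epsilon_0^2$ updates during the entire simulation.

*Counting.* Given the sample and the $m$ lists of records, the simulation can be replayed without knowing $\theta$. Each record takes at most $2nL$ values. Pad the lists to a common length with a blank symbol. The logarithm of the number of possible outcomes $z$ is then at most

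$$m\cdot\frac{2\log(2(d+m))}{\epsilon_0^2}\cdot\log(2nL+1)=E/\varepsilon^2 .$$

Let $\mathcal C_\varepsilon$ be the set of outcomes as $\theta$ ranges over $\Omega(\mathbf r,G)$. ∎

### B.3 Proof of Theorem 1

Inequality (3) follows from Lemma 4 with $\varepsilon=1$ and Lemma 3 with $z=0$.

For (4) we use a standard bound for unions. If $\mathcal A_1,\dots,\mathcal A_K\subseteq[-c,c]^n$, then

$$\hat{\mathfrak R}_n\Big(\bigcup_j\mathcal A_j\Big)\le\max_j\hat{\mathfrak R}_n(\mathcal A_j)+c\sqrt{\frac{2\log K}{n}}. \tag{6}$$

Indeed, flipping one sign changes each supremum by at most $2c/n$. By the bounded differences inequality, each centered supremum is sub-Gaussian with variance proxy $c^2/n$. The sub-Gaussian maximal inequality then gives (6).

Let $R$ be the bound in Lemma 3, and let $I=\lceil\frac12\log_2n\rceil$. Given $(\theta,y)$, let $f\in\mathbb R^n$ be its vector of outputs. For $0\le l\le I$, choose $z_l\in\mathcal C_{2^{-l}}$ by Lemma 4, and let $f_l\in\mathcal G_{z_l}$ be the corresponding vector. Then $\|f-f_l\|_\infty\le2^{-l}aT_J$, and

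$$f=f_0+\sum_{l=1}^I(f_l-f_{l-1})+(f-f_I).$$

Group the differences $f_l-f_{l-1}$ according to the pair $(z_l,z_{l-1})$. Each group lies in $\mathcal G_{z_l}-\mathcal G_{z_{l-1}}$, so its complexity is at most $2R$. Its entries are bounded by $3\cdot2^{-l}aT_J$. The logarithm of the number of groups is at most $2\cdot4^lE$. By (6), level $l$ contributes at most $2R+6aT_J\sqrt{E/n}$.

The term $f_0$ contributes at most $R$. The remainder $f-f_I$ contributes at most $aT_J/\sqrt n\le aT_J\sqrt{E/n}$. The total is therefore at most

$$(2I+1)\big(R+3aT_J\sqrt{E/n}\big).$$

Since $2I+1\le\log_2(8n)$ and $3\sqrt2<5$, this proves (4). ∎

### B.4 Proof of Corollary 1

Let $J$ be the least positive integer with $(\beta_W/\gamma)^{2J}\ge N$. Then $J\le L$ and $J=O(\log(2n))$. Since $\beta_W=(\beta_W/\gamma)^b$ and $\gamma=(\beta_W/\gamma)^{b-1}$, we have

$$S_J=O(N^{b/2}),\qquad T_J\le\frac{r\gamma^J}{1-\gamma}=O(N^{(b-1)/2}).$$

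If $N=(\beta_W/\gamma)^{2L}$, then $J=L$ and $T_J=0$, and we use (3). If $N=n$, we again use (3). Otherwise $N=m\le n$, and we use (4). For $\gamma=1$, replace the estimate of $T_J$ by $T_J\le rL$. ∎

### B.5 Proof of Theorem 2

We pass from Rademacher complexity to $\ell_\infty$ covers through fat shattering, as in Srebro et al. (2010). The following is a consequence of Alon et al. (1997); see also Anthony & Bartlett (1999, Theorem 12.8).

**Proposition 1.** *Let $\mathcal A\subseteq[-H,H]^n$ and $0<\epsilon\le H$. If the fat-shattering dimension of $\mathcal A$ at scale $\epsilon/4$ is at most $K$, then $\mathcal A$ has an $\ell_\infty$ cover of radius $\epsilon$ whose size has logarithm $O((K+1)\log^2(2nH/\epsilon))$.*

Fix $2n$ examples, and put $\epsilon=\alpha/32$ and $H=a\omega S_J$. We may assume $H\le\alpha\sqrt n$, since otherwise $\Delta\ge1$ when $C$ is large enough.

If $aT_J\le\epsilon$, let $\mathcal C=\{0\}$. Otherwise, let $\mathcal C$ be given by Lemma 4 with $\varepsilon=\epsilon/(aT_J)$. In both cases, restarting from a suitable $z\in\mathcal C$ changes every output by at most $\epsilon$, and

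$$\log|\mathcal C|=O\big(m(a\omega T_J/\alpha)^2\log^2(2dmnL)\big).$$

Fix $z\in\mathcal C$. If $\mathcal G_z$ shatters $K$ coordinates at scale $\epsilon/4$, then its Rademacher complexity on those coordinates is at least $\epsilon/4$. Lemma 3, applied to this subsample, gives

$$K\le64(H/\epsilon)^2(J+\log_2(d+m)).$$

By Proposition 1, $\mathcal G_z$ has a cover of radius $\epsilon$ whose size has logarithm $O(J(H/\alpha)^2\log^3(2dmn))$. When $H<\epsilon$, the zero vector alone is such a cover.

Choose $z\in\mathcal C$, and then choose one element of this cover for each of the $k$ outputs. This approximates all outputs within $2\epsilon$, and hence all margins within $4\epsilon=\alpha/8$. The logarithm of the number of choices is $O(\Xi_J)$, so Lemma 5 applies.

If $aT_J\le\epsilon$, only $z=0$ occurs. The same argument with the last sentence of Lemma 3 gives the second value of $\Xi_J$. ∎

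## C Proofs in Section 3.3

### C.1 Proof of Lemma 6

Let $\mathsf H$ be a $p\times p$ Hadamard matrix. Call $u\in\{\pm1\}^p$ *flat* if $\|\mathsf H^Tu\|_\infty\le\sqrt{p\nu}$. By Hoeffding's inequality, a uniformly random $u$ fails to be flat with probability at most $2pe^{-\nu/2}=1/2$.

There are thus at least $2^{p-1}>\sum_{i<p/2}\binom pi$ flat vectors. By the Sauer–Shelah lemma, they realize all sign patterns on some set of $p/2$ coordinates. Reorder the rows of $\mathsf H$ so that these coordinates come first.

Given $u\in\{\pm1\}^{p/2}$, extend it to a flat vector and put $w=\mathsf H^Tu/\sqrt{p\nu}\in[-1,1]^p$. Let $I=\lceil4\nu^2\rceil$. Draw independent signs $\xi_{c,i}$ with mean $w_c$, for $c\le p$ and $i\le I$. The average

$$Y_g=\frac1{pI}\sum_{c,i}\mathsf H_{gc}\,\xi_{c,i}$$

has mean $u_g/\sqrt{p\nu}$. Hoeffding's inequality gives

$$\Pr\Big[u_gY_g<\frac1{2\sqrt{p\nu}}\Big]\le e^{-I/(8\nu)}\le\frac1{4p}.$$

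By a union bound, we may fix an outcome for which none of these events occurs.

Index the $P$ coordinates by triples $(c,i,\varsigma)$ with $\varsigma=\pm1$. Set

$$s^g_{c,i,\varsigma}=\mathbb 1[\mathsf H_{gc}=\varsigma],\qquad z_{c,i,\varsigma}=\mathbb 1[\xi_{c,i}=\varsigma].$$

The masks do not depend on $u$, and $\langle s^g,z\rangle/P=(1+Y_g)/4$. The claim follows. ∎

### C.2 Proof of Lemma 7

(a) For Boolean $z_j,s_j$ and $0\le\tau\le1-1/\lambda$, we have $\mathrm{cl}(\lambda(z_j+s_j-1-\tau))=s_jz_j$. The claim follows from $A\eta\ge1$.

(b) Fix $z$, and let $\psi(\tau)$ be the summand in the definition of $\Phi_s(z)$, with $\tau$ in place of $\tau_l$. The function $\psi:\mathbb R\to[0,1]$ is nonincreasing, piecewise linear and $\lambda A$-Lipschitz. The inner average is monotone with at most $2P$ breakpoints, and the outer clipping adds at most two more. So $\psi$ has at most $2P+3$ pieces. The unbounded pieces have slope zero.

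Let the bounded pieces have lengths $\ell_i$ and absolute slopes $v_i$. Then $\sum_iv_i\ell_i\le1$. For real $c$,

$$\Phi_s(z+c\mathbf 1)=\frac1Q\sum_l\psi(\tau_l-c).$$

Piece $i$ contains at most $\ell_iQ/(1-1/\lambda)+1$ of the points $\tau_l-c$. For all but finitely many $c$, the derivative in $c$ is therefore at most

$$\frac1Q\sum_iv_i\Big(\frac{\ell_iQ}{1-1/\lambda}+1\Big)\le\frac{\lambda}{\lambda-1}+\frac{(2P+3)\lambda A}{Q}\le\kappa .$$

The function $\Phi_s$ is nondecreasing in each coordinate. With $c=\|z'-z\|_\infty$, we obtain

$$\Phi_s(z')\le\Phi_s(z+c\mathbf 1)\le\Phi_s(z)+\kappa c .$$

Exchanging $z$ and $z'$ completes the proof. ∎

### C.3 Proof of Theorem 3

Put $\mu=\beta_W/\gamma>1$ and $\lambda=\mu^2$. We use Lemmas 6 and 7, with a value of $p$ and a tree height $\ell$ that are chosen in Step 6.

**Step 1: a tree that stores arbitrary labels.** Take a complete $P$-ary tree of height $\ell$ with one bit at each leaf. Given an address $g\in\{1,\dots,p/2\}^\ell$, every vertex at height $i$ applies $\Phi_{s^{g_i}}$ to the values of its children. There are $K=(p/2)^\ell$ addresses.

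We claim that every Boolean function of the address is computed at the root for some choice of leaf bits. This is clear for $\ell=0$. For the inductive step, fix $(g_1,\dots,g_{\ell-1})$. Lemmas 6 and 7(a) provide Boolean values for the $P$ children of the root that give the desired output for every $g_\ell$. As $(g_1,\dots,g_{\ell-1})$ varies, these values define $P$ Boolean functions. The subtrees compute them by the induction hypothesis.

**Step 2: clipped gates.** Call $u\mapsto\mathrm{cl}(\langle w,u\rangle-c)$ a *gate* if $w\ge0$, $\|w\|_1\le\lambda$, and $c=c'+c''(1-s_j)$ for some $j$ and some $c',c''\in[0,\lambda]$. The function $\Phi_s$ is computed by $M=\log_\lambda A+3$ layers, each with at most $PQ$ gates:

- one layer computes $\mathrm{cl}(\lambda(z_j+s_j-1-\tau_l))$ for all $j$ and $l$;
- one layer averages over $j$;
- $\log_\lambda A$ layers apply $u\mapsto\mathrm{cl}(\frac14+\lambda(u-\frac14))$;
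- one layer averages over $l$.

The map in the third item equals $0$ for $u\le0$ and $1$ for $u\ge1$. Its $i$-th iterate is therefore $\mathrm{cl}(\frac14+\lambda^i(u-\frac14))$, as required.

**Step 3: ReLU layers with nonpositive weights.** Since $\mathrm{cl}(v)=\rho(1-\rho(1-v))$, a gate is computed by two consecutive ReLU units:

$$u'=\rho\Big(\frac{1+c-\langle w,u\rangle}{\mu}\Big),\qquad u''=\rho(1-\mu u').$$

The tree thus becomes a ReLU circuit with layers $0,\dots,J$, where $J=2\ell M$ and layer $0$ holds the leaf bits. Add to layer $J$ a reference unit with constant value $1/2$.

All weights between layers are nonpositive, and their rows have $\ell_1$ norm at most $\mu$. Every bias, including those of the leaves and the reference unit, is a nonnegative combination of $1$ and one value $1-s_j$. Its coefficients sum to at most $1+2\lambda$.

**Step 4: the recurrent network.** Assume for now that $J<L$ and $d\ge P+1$. Layer $j$ will be evaluated at time $t=L-J+j$. If this layer belongs to height $i\ge1$ of the tree, let

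$$x_t=B\,(1,\ \mathbf 1-s^{g_i},\ 0,\dots,0).$$

At all other times, let $x_t=B(1,0,\dots,0)$. Let $\mathcal X$ be the set of these sequences. Distinct addresses give distinct sequences, because the tree can assign them different labels. So $|\mathcal X|=K$.

Use one hidden unit for each unit of the circuit, and put $c_0=a/(1+2\lambda)$. Let $W_0$ be $\gamma$ times the matrix of circuit weights. Let $U_0$ supply the biases of layer $j$, multiplied by $c_0\gamma^j$. Then

$$W_0\le0,\qquad U_0\ge0,\qquad\|W_0\|\le\gamma\mu=\beta_W,\qquad\|U_0\|\le\beta_U .$$

Layer $0$ reads no hidden unit, and layer $j$ reads only layer $j-1$. By homogeneity and induction, at time $L-J+j$ layer $j$ holds $c_0\gamma^j$ times its circuit values.

Let the first row of $V_0$ have weight $v$ on the root and $-v$ on the reference unit. Let its second row be the negative of the first, and let all other rows vanish. Here

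$$0<v\le v_*=\frac{\min\{\beta_V,r\}}{4\lambda^M\kappa^\ell}.$$

Finally, set

$$U=\begin{pmatrix}U_0\\-U_0\end{pmatrix},\qquad W=\begin{pmatrix}W_0&0\\0&W_0\end{pmatrix},\qquad V=(V_0\ \ V_0).$$

Then $VW^jU=0$ for every $j$, so $\|\theta\|_{fs}=0$ under any input distribution.

On $\mathcal X$, the second copy has nonpositive preactivations from any nonnegative state, so it is zero after one step. The first output is therefore $\pm vc_0\gamma^J/2$, with signs that can be prescribed freely by Step 1. The network uses at most $8PQM\cdot P^\ell$ units. Any further units receive zero weights.

**Step 5: the constraints.** We have $\|V\|=4v\le\min\{\beta_V,r\}$. Hence $\theta\in\Omega$ and $r_0(\theta)\le r$. Since $W\le0$, Lemma 1(b) gives $G(\theta)\le1$.

For $j>J$, the map $F_j^x$ is constant. For $1\le j\le J$, it depends only on layer $J-j$ of the first copy. In the unscaled circuit, completing the current height of the tree takes at most $2M$ layers, each of which is $\mu$-Lipschitz. Every later height is $\kappa$-Lipschitz on all real inputs, by Lemma 7(b). The scaling contributes a factor $\gamma^j$. Therefore

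$$r_j(\theta)\le v\,\mu^{2M}\kappa^\ell\gamma^j\le r\gamma^j .$$

**Step 6: the parameters.** Put $\chi=\sqrt{\log N\log\log N}$, and choose a power of two $p$ with $\chi\le\log p\le\chi+1$. The implied constants below depend only on the fixed parameters. By their definitions,

$$\log P=\log p+O(\log\log p),\qquad2M\log\lambda=\log p+O(\log\log p),\qquad\log Q=O(\log p).$$

Let $\ell$ be the largest integer satisfying both

$$8PQM\cdot P^\ell\le N\qquad\text{and}\qquad\lambda^{2\ell M+1}\le N .$$

For large $N$ we have $\ell\ge1$. The first inequality shows that the network fits in width $m$ and that $K\le N$. The second, together with $N\le\lambda^L$, gives $J<L$.

Since $\ell\le\log N/\log p$, we have $\ell\log\log p=O(\chi)$. Maximality of $\ell$ then gives $\ell\log p\ge\log N-O(\chi)$. Consequently

$$K\ge Ne^{-O(\chi)},\qquad v_*\ge e^{-O(\chi)},\qquad P+1\le e^{O(\chi)} .$$

Moreover, $\gamma^J=\lambda^{-J(1-b)/2}\ge N^{-(1-b)/2}$.

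For $C$ large enough, we thus have $K\ge N/\zeta$ and $P+1\le\zeta\le d$. We can also choose $v\le v_*$ so that $vc_0\gamma^J/2=\alpha_N$. This proves (a).

**Step 7: Rademacher complexity.** For $n\ge N$, take a sample in which every sequence of $\mathcal X$ occurs at least $\lfloor n/K\rfloor\ge n/(2K)$ times. Given $\sigma$, use (a) to match the sign of $\sum_{i:x^i=x}\sigma_i$ at every $x\in\mathcal X$. By Khintchine's inequality, a sum of $n'$ independent signs has mean absolute value at least $\sqrt{n'/2}$. Hence

$$\hat{\mathfrak R}_n(\Omega(\mathbf r,G))\ge\frac{\alpha_NK}{n}\sqrt{\frac n{4K}}\ge\frac{N^{b/2}}{2\zeta^{3/2}\sqrt n}.$$

Since $\zeta\ge4$ for large $N$, this proves (b). ∎
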